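# Worst-Case Limits of Image Spatial Entropy on First-Order Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—The image spatial entropy (ISE) formula of Razlighi, Kehtarnavaz, and Nosratinia approximates the entropy of a first-order Markov random field (MRF) from five numbers: the entropy of a pixel and the joint entropies of horizontal, vertical, and diagonal pairs. This paper determines how far such formulas can be improved in the worst case, over stationary, ergodic, strictly positive first-order MRFs with at most $q$ gray levels. For every $q\ge961$, a field is constructed whose entropy per pixel is arbitrarily small, although any two of its pixels have joint entropy at least $2\log q-5$ bits. Consequently, every function of the five numbers has worst-case error at least $\frac12\log q-O(1)$, so none beats a constant guess by more than a bounded amount. A converse is also proved. If horizontal and vertical neighbors share at most $\delta\le1/2$ bits in total, the best worst-case error is of order $\delta\log q/\log(1/\delta)$, up to an additive constant, and ISE attains this order.**

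***Index Terms*—Gibbs field, image spatial entropy, joint histogram, Markov random field (MRF), minimax error.**

## I. INTRODUCTION

The entropy of an image depends on the joint distribution of all its pixels, while a single image typically supports histograms of only one or two pixels. Razlighi, Kehtarnavaz, and Nosratinia [1] bridged this gap by starting from the first-order MRF and restricting it to a subclass, the quadrilateral MRF. This led to ISE, a linear combination of five histogram entropies. Faster versions were given in [2]. The question addressed here is how accurate ISE, or any replacement with the same inputs, can be once the quadrilateral restriction is removed.

Two lines of earlier work bear on this question. The first concerns fields with a known potential. Marcus and Pavlov [3] approximate their entropy to any precision under strong spatial mixing, using windows of growing size. Weller *et al.* [4] analyze failures of the related Bethe approximation in binary models.

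The second concerns low-entropy distributions with prescribed pair statistics. Ledrappier's field [5] has zero entropy and pairwise independent pixels. Mairesse and Marcovici [6] study noisy relatives of it, and Albanna *et al.* [7] bound the minimum entropy compatible with given binary pair statistics. These examples rely on interactions among three or more variables. A positive first-order MRF, by contrast, has the *largest* entropy compatible with its horizontal and vertical histograms. If its adjacent pixels are independent, the whole field is iid. The low-entropy examples therefore leave open whether the first-order assumption makes pair entropies reliable.

This paper shows that it does not. A bounded number of shared bits, independent of $q$, is enough for a first-order potential to remove essentially all of the entropy. If the shared information is small, however, most of the entropy survives, and the order of the possible loss is determined. I know of no earlier result of either kind.

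Section II fixes the notation. The main example is constructed in Section III, and its converse is proved in Section IV. Section V combines them into bounds for arbitrary formulas. Section VI evaluates an 8-bit instance, and Section VII concludes. The lemmas are proved in the Appendix.

## II. FIRST-ORDER MARKOV RANDOM FIELD

Fields are indexed by $\mathbb Z^2$ and take finitely many levels. The unit step to the right is $e$, and the unit step down is $f$. Logarithms are to base 2, $D$ is relative entropy, and $C$ denotes absolute constants that may change from line to line. For a stationary field $X$, write

$$H_1=H(X_0),\qquad I(u)=I(X_0;X_u),$$

and let $h=h(X)$ be the entropy per pixel. It equals the entropy of $X_0$ given all pixels that precede it in raster order [8, (15.18)].

### A. Gibbs Field

*Definition 1:* A *positive first-order MRF* is a stationary Gibbs field with weights $2^{-U_e(X_v,X_{v+e})}$ and $2^{-U_f(X_v,X_{v+f})}$ on the edges, where $U_e,U_f$ are real-valued. The ergodic ones with at most $q$ levels form the class $\mathcal M_q$. Those that also satisfy $I(e)+I(f)\le\delta$ form $\mathcal M_q(\delta)$.

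Let $\mathcal E(W)=\mathbb E[U_e(W_0,W_e)+U_f(W_0,W_f)]$. Two standard facts are used [8, Chs. 14 and 15]. First, every such potential has an ergodic Gibbs field. Second, every stationary Gibbs field $X$ satisfies the variational principle

$$h(X)-\mathcal E(X)\ \ge\ h(W)-\mathcal E(W)\tag{1}$$

for all stationary fields $W$ on the same levels.

### B. Image Spatial Entropy

Per pixel and under stationarity, the ISE formula of [1] reads

$$S=H(X_0,X_e)+H(X_0,X_f)-H_1-\tfrac12\big[H(X_0,X_{e+f})+H(X_0,X_{e-f})\big].\tag{2}$$

The five entropies in (2) are called the *profile* of $X$. They are taken to be known exactly, so sampling error plays no role below.

*Property 1:* Every stationary field satisfies $0\le S-h\le2(H_1-h)$.

Indeed, submodularity gives

$$h\le H(X_0\mid X_{-e},X_{-f})\le H(X_0,X_e)+H(X_0,X_f)-H_1-H(X_0,X_{e-f}).$$

Averaging this with its mirror image gives $h\le S$. Also, $S\le H_1+\frac12[I(e+f)+I(e-f)]$, and $I(u)\le H_1-h$ for $u\neq0$.

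### C. Patch Field

Let $P$ be a finite set of sites. Let $(\xi_w)_{w\in P}$ have a strictly positive distribution that factors over the sites and edges of $P$. Place an independent copy on every translate of $P$, and let each pixel store the $|P|$ symbols that land on it. The resulting *patch field* is a mixing positive first-order MRF, with

$$h=H(\xi),\qquad H_1=\sum_w H(\xi_w),\qquad I(u)=\sum_{w,\,w+u\in P}I(\xi_w;\xi_{w+u})\quad(u\ne0).\tag{3}$$

To *attach* a patch field to another field means to take their independent pixelwise product. This preserves ergodicity and Definition 1, and the quantities $h$, $H_1$, and $I(u)$ add.

## III. LOW ENTROPY WITH NEARLY INDEPENDENT PAIRS

*Theorem 1:* Let $m\ge3$ be odd and $\varepsilon>0$. There is $X\in\mathcal M_{(2m+1)^2}$ with

$$h(X)\le\varepsilon,\qquad H(X_0,X_u)\ge4\log m-\varepsilon\quad\text{for all }u\ne0.$$

### A. The Potential

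Place four numbers $a,b,c,d$ at the upper-left, upper-right, lower-left, and lower-right corners of a $2\times2$ cell. Then

$$\begin{aligned}&(b-a-d)^2+(c+a-d)^2\\&\qquad=[(b-a)^2-b^2]+(c-d)^2+[(c+a)^2-c^2]+(b-d)^2.\end{aligned}\tag{4}$$

The diagonal product $ad$ cancels, so each of the four terms on the right belongs to an edge of the cell. Edge potentials can thus enforce two three-pixel equations. Up to scaling, (4) is the familiar sum-of-squares proof of Tsirelson's bound [9]. The recursion below can be run along rows or columns, an idea also found in dual-unitary circuits [10].

A gray level is a pair of integers $(b,c)\in\{-m,\dots,m\}^2$. Let $a$ and $d$ be the representatives of $b+c$ and $b-c$ modulo $m$ in $\{-\frac{m-1}2,\dots,\frac{m-1}2\}$. Within one pixel,

$$a\equiv2c+d,\qquad b\equiv c+d\pmod m.\tag{5}$$

Each pixel contributes one of its four numbers to each cell that contains it. The cell with upper-left corner $v$ has the integer residuals $R_v=(s_v,t_v)$, where

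$$s_v=b_{v+e}-a_v-d_{v+e+f},\qquad t_v=c_{v+f}+a_v-d_{v+e+f}.\tag{6}$$

Let primes refer to the right or lower pixel of an edge. For $\beta\ge1$, define

$$\begin{aligned}U_e&=\beta[(b'-a)^2-b'^2+(c-d')^2],\\U_f&=\beta[(c'+a)^2-c'^2+(b-d')^2].\end{aligned}\tag{7}$$

By (4), every stationary field has $\mathcal E=\beta\,\mathbb E|R_0|^2$.

Put $Y_v=(c_v,d_v)\bmod m$. Reducing (6) modulo $m$ gives

$$d_{v+e+f}\equiv b_{v+e}-a_v-s_v,\qquad c_{v+f}\equiv b_{v+e}-2a_v-s_v+t_v.\tag{8}$$

Hence a row of $Y$ and its residuals determine the next row of $Y$.

### B. Entropy and Pair Distributions

Large $\beta$ makes the entropy small. The difficulty is to keep the pair distributions spread out, since the all-zero image also has zero residuals. The next two lemmas show that rare nonzero residuals occur almost independently and randomize every pair.

Let $\gamma(k)=2^{-\beta k^2}/\Theta$ for $k\in\mathbb Z$, where $\Theta$ normalizes. Rows are numbered downward.

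*Lemma 1:* Let $X$ be a stationary Gibbs field of (7). Let $A$ be a finite set of sites in rows $-n,\dots,-1$, and let $\mathcal G$ be generated by the rows of $Y$ with index at most $-n$. Then

$$\mathbb E\,D\big(\operatorname{law}(R_A\mid\mathcal G)\,\big\|\,\gamma^{\otimes2|A|}\big)\le|A|\eta,\qquad \eta=12\cdot2^{-4\beta}.$$

A *form* is a finite linear combination, over $\mathbb Z_m$, of the coordinates of one row of $Y$. Substituting (8) and then (5) writes a form $\lambda$ as a form $T\lambda$ on the preceding row plus a linear combination of that row's residuals.

*Lemma 2:* If $\lambda\ne0$, then $T\lambda\ne0$ and some residual has a nonzero coefficient. If, in addition, $\lambda$ involves only one pixel, then $T^k\lambda$ involves at least two pixels for every $k\ge1$.

*Proof of Theorem 1:* Fix $m$, and let $X$ be an ergodic Gibbs field of (7). Comparing it with the all-zero image in (1) gives

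$$\beta\,\mathbb E|R_0|^2\le2\log(2m+1).$$

The range of $R_0$ is a fixed finite set, so $H(R_0)\to0$ as $\beta\to\infty$. Equation (A1) of the Appendix gives $h(X)\le H(R_0)$, and hence $h(X)\to0$.

Next, fix $u\neq0$ and a nonzero linear combination $\Lambda=\lambda(Y_0)+\lambda'(Y_u)$ over $\mathbb Z_m$. By translating and exchanging the two pixels, assume that $\lambda\ne0$, and that either $\lambda'=0$ or $u$ lies in row $0$ or above it.

Let $\lambda_0\ne0$ be the part of $\Lambda$ in row $0$. Let $\lambda_{k+1}$ be $T\lambda_k$, with $\lambda'(Y_u)$ added if $u$ lies in row $-k-1$. By Lemma 2, no $\lambda_k$ vanishes. In particular, the one-pixel form $\lambda'$ cannot cancel a form involving two or more pixels.

After $n$ substitutions, $\Lambda$ is a $\mathcal G$-measurable term plus a linear combination of residuals. This combination has a nonzero coefficient in each of the rows $-1,\dots,-n$. A pixel depends on at most $2k$ cells at depth $k$, so the set $A$ of cells involved has $|A|\le4n^2$.

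Let $\omega=\exp(2\pi i/m)$. For $j\not\equiv0\pmod m$, combining the terms $k=0$ and $k=1$ gives

$$\Big|\sum_k\gamma(k)\omega^{jk}\Big|\le1-\gamma(1)\big(2-2\cos(\pi/m)\big)\le1-\zeta_m2^{-\beta},$$

where $\zeta_m>0$ depends only on $m$. Lemma 1, together with the inequalities of Pinsker and Jensen, now yields

$$|\mathbb E\,\omega^\Lambda|\le(1-\zeta_m2^{-\beta})^n+4n\sqrt\eta.\tag{9}$$

With $n=\lceil\beta2^\beta\rceil$, both terms tend to zero, uniformly in $u$ and $\Lambda$. By Fourier inversion, the law of $(Y_0,Y_u)$ tends to the uniform law on $\mathbb Z_m^4$, uniformly in $u\ne0$. Since $Y_v$ is a function of $X_v$, the theorem holds for large $\beta$. ∎

*Corollary 1:* For every $q\ge961$ and $\varepsilon>0$, some $X\in\mathcal M_q$ has

$$h\le\varepsilon,\qquad H(X_0,X_u)\ge2\log q-5\ \ (u\ne0),\qquad S\ge\log q-10.$$

In particular, $H_1\ge\log q-5/2$ and $I(u)\le5$ for all $u\ne0$.

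*Proof:* Take the largest odd $m$ with $(2m+1)^2\le q$. Then $m\ge15$, and

$$2\log q-4\log m<4\log(2+5/m)<4.9.$$

Apply Theorem 1 with tolerance $\min(\varepsilon,0.1)$. The other bounds follow from (2), subadditivity, and $H_1\le\log q$. ∎

Adding distant pairs to (2) does not repair it while the total weight stays bounded. Any combination $\sum_u w_uH(X_0,X_u)$ takes values on this field and on uniform iid noise that differ by at most $5\sum_u|w_u|$.

## IV. WEAKLY DEPENDENT NEIGHBORS

The five bits in Corollary 1 cannot be replaced by a quantity that tends to zero. Put

$$\varphi(\delta)=\frac{\delta}{\log(1/\delta)}.$$

*Theorem 2:* A positive first-order MRF with at most $q$ levels and $I(e)+I(f)\le\delta$, where $0<\delta\le1/2$, satisfies

$$h\ge H_1-C\varphi(\delta)\log q-C.$$

No bound on the potential is assumed, so a comparison field with roughly the right histograms is of no use in (1). The proof builds a sequence of high-entropy fields whose histogram errors telescope. It uses the following coupling lemma.

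*Lemma 3:* Let $\mu,r$ be distributions on finite sets, and declare some pairs $(w,z)$ to be *conflicts*. Suppose each $w$ conflicts with a set of $r$-measure at most $\varepsilon<1/2$, and each $z$ conflicts with a set of $\mu$-measure at most $\varepsilon$. Then $\mu$ and $r$ have a coupling that avoids conflicts and is pointwise at most $(\mu\otimes r)/(1-2\varepsilon)$.

*Proof of Theorem 2:* Set $\rho=1/500$ and $\tau=10^{-9}$. Since $H_1-h\le\log q$, it suffices to treat $\delta$ below a small absolute constant. Let $\pi$ be the law of $X_0$, and let $p_u$ be the law of $(X_0,X_u)$ for $u\in\{\pm e,\pm f\}$.

*Step 1: Bad levels.* Call a level $x$ *bad* if, for some $u$, the law of $X_u$ given $X_0=x$ is at total variation distance more than $\tau$ from $\pi$. Call it *good* otherwise. By Pinsker's inequality, $\alpha=\pi(\text{bad})\le C\delta$.

Let $\psi$ be the probability that $X_0$ and $X_u$ are both bad. Data processing gives $\delta\ge\psi\log(\psi/(3\alpha^2))$ when $\psi>0$. If $\psi>\delta^{3/2}$, this logarithm is at least $\frac14\log(1/\delta)$. Thus $\psi\le4\varphi(\delta)$ in all cases.

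Let $K$ consist of the bad sites that have a bad neighbor, together with all their neighbors. Its density satisfies

$$\kappa\le\min\{80\varphi(\delta),\,5\alpha\}.$$

Let $J_v$ be the event that $X_v$ is bad and its four neighbors are good.

*Step 2: Frozen sites.* Start a new field by setting $W=X$ on $K$. Independently, tile the plane by $4\times4$ squares with a uniformly random offset, and mark the same position in each tile.

A mark is farther than $\ell^1$-distance 2 from $K$ with probability at least $1-13\kappa\ge1/2$. Retain such marks by independent coin tosses, so that their density is exactly $\mathbb P(J_0)\le\alpha$. A retained mark and its four neighbors form a *star*. No star is adjacent to $K$ or to another star.

Fill the stars independently. The center has the law of $X_0$ given $J_0$. Given its value $x$, the leaves are independent, and leaf $u$ has the law of $X_u$ given $J_0$ and $X_0=x$.

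Let $F$ be the union of $K$ and the stars, and put

$$k(x)=\mathbb P(0\in F,\,W_0=x),\qquad k_u(x,y)=\mathbb P(0,u\in F,\,W_0=x,\,W_u=y).$$

The events $\{0,u\in K\}$, $J_0$, and $J_u$ are disjoint, so $k_u\le p_u$. For bad $x$, $k(x)=\pi(x)$. For good $x$,

$$k(x)\le\sum_u\mathbb P(X_0=x,\ X_u\text{ bad})\le4(\alpha+\tau)\pi(x)\le8\tau\pi(x).\tag{10}$$

The first inequality in (10) also gives $\mathbb P(0\in F)\le5\alpha$. Therefore

$$\sigma=\frac{\pi-k}{\mathbb P(0\notin F)}$$

is a distribution on good levels, with $\sigma\le\pi/(1-5\alpha)$. Every site of $F$ with a neighbor outside $F$ carries a good level.

Call $(x,y)$ *allowed* in direction $u$ if

$$p_u(x,y)-k_u(x,y)\ge(1-\rho)\pi(x)\pi(y).$$

This is the same as $(y,x)$ being allowed in direction $-u$. For good $x$, summing the reverse inequality over the disallowed $y$ and using (10) gives

$$\pi\{y:(x,y)\text{ is not allowed}\}\le9\tau/\rho.\tag{11}$$

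*Step 3: Filling the remaining sites.* Fix one horizontal and one vertical domino, disjoint and in the same positions in each tile. Each domino that avoids $F$ becomes a *block* with probability $1/2$, independently. Every other site outside $F$ is a one-site block. Call $X$, the offset, and all coin tosses the *layout*.

Blocks have 18 types, according to shape and position in the tile. Two blocks of one type are never adjacent. Given the offset, each site lies in $F$ with probability at most $80\alpha$, so each type is present in a given tile with probability at least $1/4$. In particular, domino blocks in direction $u\in\{e,f\}$ have density $\theta_u\ge1/64$.

Let $r_e,r_f$ be any pair distributions with both marginals equal to $\sigma$. The *target* $r$ of a block is $r_e$, $r_f$, or $\sigma$, according to its shape. The types are filled one at a time so that the following hold.

1. Given that it is present, a block has exactly its target law.
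2. Given the layout, the stars, and the earlier types, the blocks of the current type are independent. Each has law at most $r/(1-\rho/2)$. Each of their sites is therefore good and has conditional law at most $(1+\rho)\pi$.
3. A block forms only allowed pairs with previously filled neighbors.

To see that this is possible, suppose the earlier types have been filled. Let $w$ record which of a block's at most six neighbors are filled, and their values. Let $\mu$ be the law of $w$ given that the block is present. A value $z$ of the block conflicts with $w$ if it violates item 3. Restrict $w$ and $z$ to the supports of $\mu$ and $r$.

All levels in $w$ and $z$ are good. By (11) and $\sigma\le2\pi$, each $w$ conflicts with $r$-measure at most $108\tau/\rho$. Given presence, some neighbor lies in $F$ with probability at most $4\cdot6\cdot80\alpha$. Hence, by (11) and item 2 for earlier types, each $z$ conflicts with $\mu$-measure at most $1920\alpha+108\tau/\rho$.

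Both bounds are at most $\rho/4$. Draw each block, with fresh randomness, from the coupling of Lemma 3 conditioned on its $w$. This gives items 1–3. The completed field $W$ is stationary, and its marginal is $k+\mathbb P(0\notin F)\sigma=\pi$.

*Step 4: Telescoping.* For $u\in\{e,f\}$, the law of $(W_0,W_u)$ is $k_u+\theta_ur_u+g_u$. Here $g_u$ comes from edges that are neither inside $F$ nor domino blocks.

By item 3, $g_u$ vanishes on disallowed pairs. Edges between two blocks contribute at most $(1-\theta_u)(1+\rho)^2\,\pi\otimes\pi$, by item 2. Edges with exactly one end in $F$ contribute at most $32\tau\,\pi\otimes\pi$, by item 2 and (10). Since

$$\tfrac{63}{64}(1+\rho)^2+32\tau\le1-\rho,$$

it follows that $g_u\le p_u-k_u$. Define $r'_u=(p_u-k_u-g_u)/\theta_u$. Then

$$0\le\theta_ur'_u\le p_u,\qquad\operatorname{law}(W_0,W_u)=p_u+\theta_u(r_u-r'_u).\tag{12}$$

Both $p_u$ and $\operatorname{law}(W_0,W_u)$ have marginals $\pi$, so $r'_u$ again has marginals $\sigma$.

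Start from $r_u^0=\sigma\otimes\sigma$, and let $r^{n+1}=(r^n)'$. Let $W^n$ be the field built from $r^n$. The numbers $\theta_u$ do not depend on $n$. By (12), the sum $\sum_{n=1}^N[\mathcal E(W^n)-\mathcal E(X)]$ telescopes and stays bounded in $N$. Averaging (1) and letting $N\to\infty$ gives

$$h(X)\ge\inf_{n\ge1}h(W^n).\tag{13}$$

*Step 5: Entropy of $W^n$.* If a pair distribution $\nu$ satisfies $\theta\nu\le p_u$, then

$$\theta D(\nu\|\pi\otimes\pi)\le\theta\log\frac1\theta+\sum p_u\log^+\frac{p_u}{\pi\otimes\pi}\le1+(\delta+1)\le3.\tag{14}$$

The middle bound uses $x\log(1/x)\le1$ twice.

Reveal the layout, then the stars, then the blocks type by type. A star or block $B$ with conditional law $Q$ has conditional entropy

$$\mathbb E_Q\sum_{v\in B}\log\frac1{\pi(W_v)}-D(Q\|\pi^{\otimes B}).$$

The divergences of the stars total at most 12 per pixel, by (14) applied to the four center–leaf pairs. For a block, item 1 gives, conditionally on its presence,

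$$\mathbb E D(Q\|\pi^{\otimes B})=\mathbb E D(Q\|r)+D(r\|\pi^{\otimes B}).$$

The first term is at most 1 by item 2. The second is at most 1 for a one-site block. For dominoes it totals at most 6 per pixel, by (12) and (14), since $n\ge1$.

Apply the chain rule to the stars and blocks inside a growing square. Conditioning on pieces outside the square can only reduce entropy, so

$$\begin{aligned}h(W^n)&\ge H_1-\mathbb E\Big[\mathbf 1_{\{0\in K\}}\log\frac1{\pi(X_0)}\Big]-20\\&\ge H_1-\kappa\log(q/\kappa)-20.\end{aligned}$$

The last step uses $\mathbb P(0\in K,X_0=x)\le\pi(x)$. Now (13) and $\kappa\le80\varphi(\delta)$ complete the proof. ∎

## V. LIMITS OF ALL FORMULAS IN THE FIVE ENTROPIES

Define

$$\operatorname{Err}(q,\delta)=\inf_\Phi\ \sup_{X\in\mathcal M_q(\delta)}\big|\Phi(\text{profile of }X)-h(X)\big|.$$

The infimum is over all functions $\Phi$. They may be discontinuous and may depend on $q$ and $\delta$. A lower bound therefore calls for two fields with exactly the same profile.

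*Lemma 4:* Let $0<t\le5$. Suppose $X\in\mathcal M_q$ has $I(u)\le t$ for $u\in\{e,f,e+f,e-f\}$. Then there are $X',X''\in\mathcal M_{Cq}(8t)$ with equal profiles and

$$h(X'')-h(X')\ge H_1(X)-h(X)-C.$$

*Theorem 3:* There is an absolute constant $C$ such that, for all $q\ge2$, the following hold.

(a) If $40\le\delta\le\infty$, then

$$\tfrac12\log q-C\le\operatorname{Err}(q,\delta)\le\tfrac12\log q.$$

(b) If $0<\delta\le1/2$, then

$$C^{-1}\varphi(\delta)\log q-C\ \le\ \operatorname{Err}(q,\delta)\ \le\sup_{\mathcal M_q(\delta)}|S-h|\ \le\ C\varphi(\delta)\log q+C.$$

*Proof:* The constant guess $\frac12\log q$ gives the upper bound in (a). Theorem 2 and Property 1 give the upper bounds in (b).

For the lower bounds, $q$ may be assumed large, after enlarging $C$. Given two fields with equal profiles, any $\Phi$ errs on one of them by at least half their entropy difference. Thus (a) follows from Corollary 1, applied with $\lfloor q/C\rfloor$ levels, and Lemma 4 with $t=5$.

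For (b), consider the following distribution on one cell, with $m$ odd. With probability $1-\theta$, all four corners carry a blank symbol. Otherwise $a,d$ are independent and uniform on $\{-\frac{m-1}2,\dots,\frac{m-1}2\}$, and $b=a+d$, $c=d-a$.

This distribution is a limit, as $\beta\to\infty$, of positive distributions that factor over the four edges. Assign edge weights as follows.

- Two numbers get $2^{-\beta y}$, where $y$ is that edge's term in (4).
- A number and a blank get $2^{-\beta^2}$.
- Two blanks get $(m^2(1-\theta)/\theta)^{1/4}$.

The $m^2$ configurations with zero residuals then have weight 1. The blank configuration has weight $m^2(1-\theta)/\theta$. All other weights tend to zero.

In a nonblank cell, any two corners determine $(a,d)$, and each corner has entropy between $\log m$ and $\log2m$. Let $H_2$ be the binary entropy function. By (3), the corresponding patch fields satisfy, in the limit,

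$$I(u)\le2(H_2(\theta)+2\theta)\quad(u\neq0),\qquad H_1-h\ge2\theta\log m.$$

They have at most $(2m)^4$ levels.

Take $\theta=\varphi(\delta)/C_1$, with $C_1$ a large absolute constant. Since $H_2(\theta)\le\theta\log(3/\theta)$, the bound on $I(u)$ is then strictly below $\delta/8$. For large finite $\beta$, the patch field therefore has $I(u)\le\delta/8$ and $H_1-h\ge2\theta\log m-1$.

Apply Lemma 4 with $t=\delta/8$, taking the largest odd $m$ for which $C(2m)^4\le q$. This gives $\operatorname{Err}(q,\delta)\ge\frac14\theta\log q-C$. ∎

## VI. A SYNTHESIZED 8-BIT EXAMPLE

The additive constants in Theorems 2 and 3 are large, so those results are informative only for large $q$. The failure of ISE itself already appears with fewer than 256 levels.

Let $\beta\to\infty$ in (7), and take any weak limit of the Gibbs fields. Its residuals vanish. The argument for (9) applies to every fixed nonzero form on a row, so each row of $Y$ is iid uniform.

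A row can be chosen freely and determines a unique solution of (5) and (8) with zero residuals. Hence $Y$ has the Haar distribution on the group of solutions. Within a pixel, and also within a cell, $(a,c)$ and $(b,d)$ determine each other modulo $m$. A column therefore also parametrizes this group, and columns are iid uniform as well.

Put $L=\log m$, and let $L+\chi$ be the entropy of the sum of two independent variables uniform on $m$ consecutive integers. The integer $b_v$ is determined by its residue together with either $a_{v-e}$ or $d_{v+f}$. Similarly, $c_v$ is determined by its residue together with either $d_{v+e}$ or $a_{v-f}$. Each has entropy $\chi$ given its residue alone. Independence along rows and columns gives

$$H_1=2L+2\chi,\qquad H(X_0,X_e)=H(X_0,X_f)=4L+2\chi.$$

For the diagonals, $H(X_0,X_{e+f})\le4L+4\chi$ by subadditivity. Also $H(X_e,X_f)\le4L+2\chi$, because the residues of $b_e$ and $c_f$ determine both integers. Substitution into (2) gives $S\ge2L-\chi$.

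For $m=7$, there are 225 levels, $2L=5.614\ldots$, and $\chi=0.697\ldots$. Thus, for all sufficiently large $\beta$, every ergodic Gibbs field of (7) has ISE above **4.9 bits per pixel** and true entropy below **0.01 bit per pixel**.

## VII. CONCLUSION

On ergodic positive first-order MRFs, no formula in the five ISE entropies improves on a constant guess by more than a bounded number of bits in the worst case. When neighbors share at most $\delta\le1/2$ bits, the best error has order $\delta\log q/\log(1/\delta)$, up to an additive constant. ISE attains this order, and by Theorem 2 so does the marginal entropy.

These results concern worst-case fields and make no claim about natural images. The lower bounds also concern the *entropies* of histograms. By (1), the full horizontal and vertical pair distributions determine the entropy of a positive first-order MRF exactly. The information is lost when each histogram is reduced to one number.

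## APPENDIX

*Proof of Lemma 1:* For any stationary field on the levels of Section III, put

$$Z_v=(R_v,\ c_{v+f}\bmod m,\ d_{v+e+f}\bmod m).$$

The field $Z$ determines $Y$, hence the integers $a,d$, and hence $b,c$ by (6). So $X$ and $Z$ are local functions of each other and have the same entropy per pixel.

Let $\mathcal P_v$ be generated by the $Z_w$ that precede $v$ in raster order. It determines $Y$ in the row of $v$ and in all rows above. By (8), $Z_v$ is a function of $R_v$ and $\mathcal P_v$. Therefore

$$h(X)=H(R_0\mid\mathcal P_0).\tag{A1}$$

Next, build a comparison field $W$. Let all $s_v,t_v$ be independent, with law $2^{-\beta k^2}/\Theta_1$ on $\{-1,0,1\}$, where $\Theta_1=1+2^{1-\beta}$. Choose row $0$ of $Y$ iid uniform, independently of the residuals.

Given the residuals, (5) and (8) map one row to the next by two layers of invertible affine maps on pairs. This map is a bijection that preserves the iid uniform law. Running it in both directions defines a stationary pair $(Y,R)$.

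Recover the integers $b,c$ from (6). They have the required residues, and they lie in $[-m,m]$ because $|a|,|d|\le(m-1)/2$. This defines $W$. Its residual $R_0$ is independent of $\mathcal P_0$, so (A1) gives $h(W)-\mathcal E(W)=2\log\Theta_1$.

For the Gibbs field $X$, (1) and (A1) now imply

$$-H(R_0\mid\mathcal P_0)+\beta\,\mathbb E|R_0|^2+2\log\Theta\le2\log(\Theta/\Theta_1)\le\eta,\tag{A2}$$

since $\Theta-\Theta_1\le4\cdot2^{-4\beta}$.

The expected divergence in the lemma equals

$$-H(R_A\mid\mathcal G)+|A|\big(\beta\,\mathbb E|R_0|^2+2\log\Theta\big).$$

For $v\in A$, both $\mathcal G$ and the earlier residuals are determined by $\mathcal P_v$. The chain rule therefore gives $H(R_A\mid\mathcal G)\ge|A|\,H(R_0\mid\mathcal P_0)$, and (A2) finishes the proof. ∎

*Proof of Lemma 2:* By (8), for each cell,

$$x\,d_{v+e+f}+y\,c_{v+f}\equiv-(x+2y)a_v+(x+y)b_{v+e}-(x+y)s_v+y\,t_v.\tag{A3}$$

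If $(x,y)\ne(0,0)$, the coefficients of $(a_v,b_{v+e})$ are not both zero. Neither are those of $(s_v,t_v)$. Different cells use different variables, and (5) is invertible. This proves the first assertion.

Call a form *spreading* if its leftmost pixel has a nonzero $d$-coefficient $x$ and its rightmost pixel has a nonzero $c$-coefficient $y$. By (A3), its image under $T$ extends one column farther on each side. The new extreme terms are $-xa\equiv-x(2c+d)$ on the left and $yb\equiv y(c+d)$ on the right. The image is therefore spreading and involves at least two pixels.

A one-pixel form with both coefficients nonzero is spreading. The remaining forms $xd$ and $yc$ have images $x(b_{v+e}-a_v)$ and $y(b_{v+e}-2a_v)$, for the appropriate $v$. Since $m$ is odd, both are spreading and involve two pixels. Induction completes the proof. ∎

*Proof of Lemma 3:* Form a network with capacity $\mu(w)$ from the source to $w$ and capacity $r(z)$ from $z$ to the sink. Give each nonconflicting pair the capacity $\mu(w)r(z)/(1-2\varepsilon)$.

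Consider a cut. Let $x$ be the $\mu$-measure of the $w$ on the source side, and let $y$ be the $r$-measure of the $z$ on the sink side. The source and sink edges contribute $2-x-y$, which is at least 1 if $x+y\le1$.

Otherwise, by symmetry, assume $y>1/2$. The nonconflicting pairs across the cut have product measure at least $x(y-\varepsilon)\ge xy(1-2\varepsilon)$. The cut thus has capacity at least $2-x-y+xy\ge1$. The max-flow min-cut theorem gives a flow of value 1, which is the required coupling. ∎

*Proof of Lemma 4:* Choose a positive distribution with entropy $2t$ on an alphabet of bounded size. Form the stationary Markov chain that resamples from it with probability $s\in(0,1]$ and otherwise stays put. As $s$ varies, the mutual information across one step takes every value in $[0,2t)$, and so does that across two steps.

Place such chains on the paths $(0,e,e+f)$ and $(0,e,e-f)$. Choose their parameters so that the endpoints share $I_X(e+f)$ and $I_X(e-f)$ bits, respectively. Attach both patch fields to an iid field with the marginal of $X$, and call the result $G$. By (3), $G$ and $X$ have the same diagonal mutual informations, and $I_G(e),I_G(f)\le4t$.

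The same construction with entropy $5t$ on a domino realizes every mutual information in $[0,5t)$. Attach a horizontal domino field to whichever of $X,G$ has the smaller $I(e)$, so that the two values become equal. Do the same vertically. By (3), neither operation affects the other three mutual informations. Both fields now have $I(e)+I(f)\le8t$.

Their marginal entropies differ by at most an absolute constant. Equalize them by attaching an iid field on a bounded alphabet to the one with the smaller value.

Let $X'$ and $X''$ be the fields obtained from $X$ and $G$. Their profiles agree. Only boundedly many patch fields with bounded alphabets were attached, so both have at most $Cq$ levels. Finally, $h(X')\le h(X)+C$ and $h(X'')\ge H_1(X)$. ∎

## REFERENCES

[1] Q. R. Razlighi, N. Kehtarnavaz, and A. Nosratinia, "Computation of image spatial entropy using quadrilateral Markov random field," *IEEE Trans. Image Process.*, vol. 18, no. 12, pp. 2629–2639, 2009.

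[2] Q. R. Razlighi, M. T. Rahman, and N. Kehtarnavaz, "Fast computation methods for estimation of image spatial entropy," *J. Real-Time Image Process.*, vol. 6, no. 2, pp. 137–142, 2011.

[3] B. Marcus and R. Pavlov, "Computing bounds for entropy of stationary $\mathbb Z^d$ Markov random fields," arXiv:1204.2612.

[4] A. Weller, K. Tang, D. Sontag, and T. Jebara, "Understanding the Bethe approximation: When and how can it go wrong?" in *Proc. UAI*, 2014.

[5] F. Ledrappier, "Un champ markovien peut être d'entropie nulle et mélangeant," *C. R. Acad. Sci. Paris, Sér. A*, vol. 287, pp. 561–563, 1978.

[6] J. Mairesse and I. Marcovici, "Probabilistic cellular automata and random fields with i.i.d. directions," arXiv:1207.5917.

[7] B. F. Albanna, C. Hillar, J. Sohl-Dickstein, and M. R. DeWeese, "Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations," *Entropy*, vol. 19, 2017.

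[8] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. Berlin: de Gruyter, 2011.

[9] B. S. Cirel'son, "Quantum generalizations of Bell's inequality," *Lett. Math. Phys.*, vol. 4, pp. 93–100, 1980.

[10] B. Bertini, P. Kos, and T. Prosen, "Exact correlation functions for dual-unitary lattice models in 1+1 dimensions," *Phys. Rev. Lett.*, vol. 123, 210601, 2019.
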